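# The Exact Limits of Asynchronous Learning by Responsive Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We study players who see only their own payoffs and who learn by means of responsive learning automata. The main theorem of Friedman and Shenker (1996) states that such players, each on her own periodic clock, converge to the serially unoverwhelmed set. We allow much more general timing, in which updates may be postponed and payoffs may reflect outdated play. These delays are bounded, but may depend on the history in any way. We prove two results:

i) If the step size is small enough relative to the floor on probabilities, play converges to the serially unoverwhelmed set under every such schedule. The error is polynomially small, the number of updates needed is of optimal order, and the players' learning rates may be unrelated.

ii) In a game without payoff ties, every distribution on that set is, to any accuracy, the long-run distribution of play under some such schedule, from every initial condition.

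The serially unoverwhelmed set is therefore the exact solution concept for these automata. Neither hypothesis in (i) can be dropped. Long delays stop the elimination after one round, and without a condition on the step the 1996 theorem is false as stated.

## 1 Introduction

Consider a game whose players know neither the payoff function nor what anyone else is doing. Each holds a strategy for a while, measures how well it did, and adjusts. Friedman and Shenker (1996), henceforth FS, modeled such players as *responsive learning automata* (RLAs). They observed that dominated strategies can survive when the players update at different speeds. They therefore proposed a more cautious test: a strategy is *overwhelmed* if its best payoff is below the worst payoff of another strategy. Their main result (Theorem 6) is that asynchronous RLAs converge to the set $O^\infty(\Sigma)$ left by iterated removal of overwhelmed strategies.

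Their motivating example is a computer network, where a user adjusts her sending rate about once per round trip. Round trip times depend on congestion, and hence on the strategies being played. The congestion a user meets also reflects what the others did some time ago. The clocks in FS, by contrast, are fixed in advance, and payoffs respond instantly.

This suggests two questions. (1) Does convergence survive when the timing depends on the play? (2) Is $O^\infty(\Sigma)$ only an upper bound, or can all of it occur?

To answer the first, we add bounded postponements and lags to the FS model, in the manner of the partially asynchronous model of Bertsekas and Tsitsiklis (1989). An adversary may choose them. The difficulty is that an automaton learns about a neglected strategy only through rare experiments, and the adversary can concentrate on exactly those. Theorem 1 shows that iterated elimination goes through nonetheless. It also removes the FS assumption that the learning rates are polynomially related.

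The answer to the second question is that all of $O^\infty(\Sigma)$ occurs. FS showed that Stackelberg outcomes can arise. Theorem 2 shows that bounded delays can produce any distribution on $O^\infty(\Sigma)$, even if play starts at a strict Nash equilibrium. The schedule that does this uses only the last few rounds of play.

The FS theorem also needs a correction. Their automata have step $\alpha$ and probability floor $\alpha/2$. Theorem 4 shows, within their own timing model, that such automata can keep playing overwhelmed strategies. Theorem 1 covers every fixed ratio of step to floor, including theirs, by requiring an explicit margin in each elimination. The margin has no effect once the ratio is small or the payoffs are scaled down.

Section 2 describes the automata. Section 3 sets out the timing, proves convergence, and states the converse. Section 4 shows why the hypotheses are needed, and Section 5 discusses related work. The longer proofs are in the appendices.

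## 2 Learning Automata

An automaton has at most $m$ strategies, a *step* $\alpha\in(0,1)$ and a *floor* $\epsilon\in(0,1/m)$. Its state is a probability vector $p$ with all entries at least $\epsilon$. It draws a strategy $s$ from $p$, receives a reward $r\in[0,1]$, and moves to

$$p'(j)=\max\{\epsilon,(1-\alpha r)p(j)\}\quad(j\ne s),\qquad p'(s)=1-\sum_{j\neq s}p'(j).$$

The FS automaton is the case $\epsilon=\alpha/2$. No entry changes by more than $\alpha$ in one update.

For $\kappa>0$ let

$$\phi_\kappa(r)=\kappa^{-1}\log(1+\kappa r).$$

This function is increasing and 1-Lipschitz, and $r-\kappa r^2/2\le\phi_\kappa(r)\le r$. Write $Z(i)=1\{s=i\}/p(i)$, which has mean one.

**Lemma 1** *Let $\alpha\le\kappa\epsilon$. For every strategy $i$,*

$$p'(i)\ge(1-\alpha r)p(i)+(1-m\epsilon)\alpha r\,1\{s=i\},\tag{1}$$

$$\log\frac{p'(i)}{p(i)}-\log(1-\alpha r)\ \ge\ \log\big(1+(1-m\epsilon)\alpha rZ(i)\big)\ \ge\ (1-m\epsilon)\alpha\,\phi_\kappa(r)Z(i).\tag{2}$$

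*If $p'(i)>\epsilon$, then also*

$$\log\frac{p'(i)}{p(i)}-\log(1-\alpha r)\le\frac{\alpha}{1-\alpha}\,rZ(i).\tag{3}$$

Proof: Each $j\ne s$ gives up $\min\{\alpha rp(j),p(j)-\epsilon\}$, which lies between $\alpha r(p(j)-\epsilon)$ and $\alpha rp(j)$. This gives (1). It also gives $p'(i)\le(1-\alpha r)p(i)+\alpha r1\{s=i\}$ whenever $p'(i)>\epsilon$, and (3) follows from $\log(1+y)\le y$.

The first inequality in (2) follows from (1), since $1-\alpha r+y\ge(1-\alpha r)(1+y)$ for $y\ge0$. The second is the concavity bound $\log(1+\theta\kappa r)\ge\theta\log(1+\kappa r)$ with $\theta=(1-m\epsilon)\alpha Z(i)/\kappa\le1$. □

## 3 Convergence in Repeated Games

### 3.1 General Model

There are $n\ge2$ players. Player $a$ has a set $\Sigma_a$ of at most $m$ strategies and a payoff function $\Gamma_a:\Sigma\to[0,1]$, where $\Sigma=\prod_a\Sigma_a$. She uses an RLA with step $\alpha_a$, floor $\epsilon_a$ and any initial vector. Put $\bar\epsilon=\max_a\epsilon_a$.

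Her clock is any deterministic sequence of *ticks* $0=t_{a,0}<t_{a,1}<\cdots$ tending to infinity. Her $k$th *slot* is $(t_{a,k},t_{a,k+1}]$, and it carries a deterministic probability measure $G_{a,k}$. Her *reading* for a slot is the $G_{a,k}$-average of her payoff. She draws a strategy at time 0, and again immediately after each update.

Let $\Lambda\geq1$ be an integer. A *$\Lambda$-bounded schedule* makes three kinds of choices.

- **Postponements.** It decides at which ticks each player updates. The *period* between consecutive draws of a player lasts at most $\Lambda$ of her slots.
- **Lags.** The payoff of $a$ at time $t$ is $\Gamma_a(s_a(t),y)$, where $s_a(t)$ is her current strategy. Each $y_b$ is the strategy that $b$ used in one of her last $\Lambda$ slots, counting the current one. The schedule decides which.
- **Weights.** The reward for a period is a convex combination of the readings in that period. The schedule decides which.

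The choices may be any measurable functions of the earlier draws and of an independent random element. Simultaneous ticks are processed in a fixed order. Given everything that precedes it, each draw is distributed according to the player's current vector. The FS model is the case $\Lambda=1$ with equally spaced ticks.

We write $s(t)$ for the profile being played at time $t$, and $p_a^t$ for the vector from which $s_a(t)$ was drawn.

For a nonempty product set $S\subseteq\Sigma$, let $\underline\Gamma_a(i,S)$ and $\overline\Gamma_a(i,S)$ be the minimum and maximum of $\Gamma_a(i,y)$ over $y\in S_{-a}$. Let $v_a(S)=\max_{i\in\Sigma_a}\underline\Gamma_a(i,S)$, and define

$$O_a(S)=\{j\in\Sigma_a:\overline\Gamma_a(j,S)\ge v_a(S)\},\qquad O_{\kappa,a}(S)=\{j\in\Sigma_a:\overline\Gamma_a(j,S)\ge\phi_\kappa(v_a(S))\}.$$

Thus $O=\prod_aO_a$ removes the overwhelmed strategies, and $O_\kappa=\prod_aO_{\kappa,a}$ removes those that are overwhelmed by a margin. Both operators are monotone, and both keep any strategy attaining $v_a(S)$. Their iterates from $\Sigma$ therefore decrease to nonempty fixed sets $O^\infty(\Sigma)\subseteq O_\kappa^\infty(\Sigma)$.

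Let $\gamma_0>0$ be the smallest gap $v_a-\overline\Gamma_a(j)$ with which a strategy is removed when $O$ is iterated, or 1 if none is removed. Gaps only grow as the sets shrink. Induction on the rounds then gives

$$O_\kappa^\infty(\Sigma)=O^\infty(\Sigma)\qquad\text{whenever }\kappa<2\gamma_0.\tag{4}$$

In the same way, equality holds for the FS value $\kappa=2$ once all payoffs are multiplied by a positive constant smaller than $\gamma_0$.

### 3.2 Convergence under Every Bounded Schedule

Fix $\kappa>0$ and write $S^\ell=O_\kappa^\ell(\Sigma)$. Let $N$ be the first index with $S^N=O_\kappa^\infty(\Sigma)$. Let $\gamma\in(0,1]$ be the minimum of $\phi_\kappa(v_a(S^\ell))-\overline\Gamma_a(j,S^\ell)$ over all $a$, $\ell$ and $j\in S_a^\ell\setminus S_a^{\ell+1}$, with $\gamma=1$ if $N=0$. Put

$$L_a=\left\lceil\frac{4\log(1/\epsilon_a)}{\gamma\alpha_a}\right\rceil.$$

Let $T_0=0$, and let $T_{\ell+1}$ be the first time at which $[T_\ell,T_{\ell+1}]$ contains at least $\Lambda(L_a+2)$ ticks of every player $a$.

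**Theorem 1** *There are constants $c,C>0$, depending only on $\Gamma$ and $\kappa$, with the following property. Suppose $\alpha_a\le\kappa\epsilon_a$ for all $a$. Then for all clocks, initial vectors and $\Lambda$-bounded schedules, every player $a$ and every $t>T_N$, both*

$$P[s(t)\notin O_\kappa^\infty(\Sigma)]\qquad\text{and}\qquad E\big[p_a^t(\Sigma_a\setminus S_a^N)\big]$$

*are at most $C\Lambda^{3N+1}\bar\epsilon^{\,c}$.*

By (4), automata with $\epsilon_a\to0$ and $\alpha_a/\epsilon_a\to0$ converge to $O^\infty(\Sigma)$ in every game. This remains true if $\Lambda$ grows like a small power of $1/\bar\epsilon$.[1]

The order $\alpha^{-1}\log(1/\epsilon)$ of the number of updates is optimal. An update multiplies $E[p(i)]$ by at most $1+\alpha$, so a strategy starting at the floor needs that many updates to become likely.

[1] FS state their results in terms of "α-convergence", which also requires an exponentially long stay near the limit. That is too much to ask here. A slow player tries each overwhelmed strategy at least once in $1/\epsilon$ periods on average, and a much faster opponent may then follow her out of $O^\infty(\Sigma)$.

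Proof: We use induction on the rounds of elimination, as do Milgrom and Roberts (1991) and FS. It is not enough to know that the opponents usually play in $S^\ell$, because the exceptions might coincide with a player's experiments. We therefore prove a statement that remains valid when a few experiments are imposed from outside.

A *forcing* $f$ assigns strategies to finitely many ticks $(a,k)$. If $a$ draws at such a tick, she takes the assigned strategy. Everything else, including the rule followed by the schedule, is unchanged. Write $P^f$ for the resulting law. Call $f$ *$\ell$-admissible* if it involves at most $N-\ell$ ticks and assigns to each player $a$ only strategies in $S_a^\ell$.

Let $B_\ell(t)$ be the event that, at time $t$, some player $b$ has used a strategy outside $S_b^\ell$ in one of her last $\Lambda$ slots. Define

$$e_\ell=\sup\{P^f[B_\ell(t)]:\ t>T_\ell,\ f\text{ is }\ell\text{-admissible}\}.$$

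Then $e_0=0$. We bound $e_{\ell+1}$ in terms of $e_\ell$.

Put $\delta=\gamma^2/160$, and note that $\epsilon_aL_a\ge4\log(1/\epsilon_a)/\kappa$. By enlarging $C$, we may assume that $\bar\epsilon$ is small enough that, for all $a$,

$$\log(1/\epsilon_a)\ge1,\qquad m\epsilon_a\le\delta,\qquad\alpha_a\le\delta/4,\qquad N/\epsilon_a\le\delta L_a.$$

Fix an $(\ell+1)$-admissible $f$, a player $a$, and $j\in S_a^\ell\setminus S_a^{\ell+1}$. Drop the subscript $a$ from $\alpha,\epsilon,L$, and put $H=\log(1/\epsilon)$. Let $i$ attain $v=v_a(S^\ell)$, and let $h=\overline\Gamma_a(j,S^\ell)$. Then $i,j\in S_a^\ell$ and $\phi_\kappa(v)\ge h+\gamma$.

Fix also an index $K\ge\Lambda L$ with $t_{a,K-\Lambda L}\ge T_\ell$. Let $W$ consist of the ticks $K-\Lambda L,\dots,K-1$ of player $a$.

Number her draws by $\nu$, with vectors $p^\nu$, rewards $r_\nu$ and variables $Z_\nu(\cdot)$. Define

$$b_\nu=\sum_k\int1_{B_\ell(t)}\,G_{a,k}(dt),$$

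where the sum is over the slots of period $\nu$. If draw $\nu$ is $i$ then $r_\nu\ge v-b_\nu$, and if it is $j$ then $r_\nu\le h+b_\nu$.

Call the outcome *regular* if the following hold for both $x=i$ and $x=j$. In both sums forced draws are omitted.

(R1) $\big|\sum_{\nu\in J}(Z_\nu(x)-1)\big|\le\delta L$ for every run $J$ of at most $L$ consecutive draws made in $W$.

(R2) $\sum_\nu Z_\nu(x)b_\nu\le\delta L$, where the sum is over the draws made in $W$.

**Claim 1** *Under $P^f$, the outcome fails to be regular with probability at most $4\Lambda\epsilon^{\delta^2/(16\kappa)}+2\Lambda^2e_\ell/\delta$.*

Proof: Take the first $\Lambda L$ draws of $a$ made at or after tick $K-\Lambda L$. They include all draws made in $W$. Split them into $\Lambda$ consecutive groups of $L$.

Let $Y_\nu=Z_\nu(x)-1$ for unforced draws and $Y_\nu=0$ for forced ones. These are martingale differences whose absolute values and conditional variances are at most $1/\epsilon$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the exponential of the partial sums of $\theta Y_\nu-\theta^2/\epsilon$ is a supermartingale whenever $|\theta|\le\epsilon$.

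Take $\theta=\pm\delta\epsilon/8$ and apply the maximal inequality. Within one group, some partial sum of the $Y_\nu$ exceeds $\delta L/4$ in absolute value with probability at most

$$2\exp(-\delta^2\epsilon L/64)\le2\epsilon^{\delta^2/(16\kappa)}.$$

A run $J$ meets at most two groups. A union bound over the groups and over $x$ thus gives the first term, for (R1).

For (R2), fix an unforced tick $k\in W$. If a period starts at $k$, its $b_\nu$ is at most

$$\bar b_k=\sum_{k'=k}^{k+\Lambda-1}\int1_{B_\ell(t)}\,G_{a,k'}(dt).$$

Let $f'$ extend $f$ by assigning $x$ to $(a,k)$. Then $f'$ is $\ell$-admissible. Let $p$ be the vector used for the draw at $k$. Conditioning on the history before that draw gives

$$E^f\left[\frac{1\{a\text{ draws }x\text{ at }k\}}{p(x)}\,\bar b_k\right]=E^{f'}\big[1\{a\text{ draws at }k\}\,\bar b_k\big]\le\Lambda e_\ell.$$

The inequality holds because the measures $G_{a,k'}$ are deterministic and are carried by times after $T_\ell$. Now sum over the $\Lambda L$ ticks of $W$ and apply Markov's inequality for each $x$. ◇

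**Claim 2** *If the outcome is regular and $a$ draws at tick $K$, then the vector she uses gives $j$ probability at most $\epsilon^{\gamma/4}$.*

Proof: Let this be draw $\nu_1$. The preceding $L$ draws were all made in $W$. Let $\nu_0$ be the last index in $[\nu_1-L,\nu_1]$ with $p^{\nu_0}(j)=\epsilon$, or $\nu_1-L$ if there is none. Put $J=\{\nu_0,\dots,\nu_1-1\}$. Then (3) applies to $j$ throughout $J$.

Forced draws contribute an error of at most $N/\epsilon\le\delta L$ to each of the next two sums. So (R1) and (R2) give

$$\sum_Jr_\nu Z_\nu(j)\le h|J|+3\delta L,\qquad\sum_J\phi_\kappa(r_\nu)Z_\nu(i)\ge\phi_\kappa(v)|J|-3\delta L.$$

The factors $1/(1-\alpha)$ and $1-m\epsilon$ in Lemma 1 each cost at most a further $\delta L$. Since $\alpha L\le5H/\gamma$, we have $4\delta\alpha L\le\gamma H/8$. Put $z=\alpha|J|$ and $A=\sum_J\log(1-\alpha r_\nu)\le0$. Then

$$\log\frac{p^{\nu_1}(j)}{p^{\nu_0}(j)}\le A+hz+\frac{\gamma H}8,\qquad\log\frac{p^{\nu_1}(i)}{p^{\nu_0}(i)}\ge A+(h+\gamma)z-\frac{\gamma H}8.\tag{5}$$

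Subtracting, and using $p^{\nu_1}(i)\le1$, we get

$$\log p^{\nu_1}(j)\le\log\frac{p^{\nu_0}(j)}{p^{\nu_0}(i)}-\gamma z+\frac{\gamma H}4.\tag{6}$$

If $|J|=L$, the right side is at most $H-4H+H/4<-H$, which the floor forbids. Hence $p^{\nu_0}(j)=\epsilon\le p^{\nu_0}(i)$.

If $z\ge H/2$, then (6) gives $\log p^{\nu_1}(j)\le-\gamma H/4$. If $z<H/2$, the first part of (5) gives $\log p^{\nu_1}(j)\le-H+H/2+H/8\le-\gamma H/4$. ◇

The forcing $f$ never assigns $j$. By the two claims, the $P^f$-probability that $a$ draws $j$ at tick $K$ is therefore at most $\epsilon^{\gamma/4}$ plus the bound in Claim 1.

Now let $t>T_{\ell+1}$, and suppose $B_{\ell+1}(t)$ occurs but $B_\ell(t)$ does not. Then some player $a$ drew some $j\in S_a^\ell\setminus S_a^{\ell+1}$ at one of her last $2\Lambda$ ticks before $t$. By the definition of $T_{\ell+1}$, each of these ticks qualifies as $K$. With $c=\min\{\gamma/4,\delta^2/(16\kappa)\}$ we obtain

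$$e_{\ell+1}\le e_\ell+2nm\Lambda\big(5\Lambda\bar\epsilon^{\,c}+2\Lambda^2e_\ell/\delta\big).$$

Hence $e_N\le C\Lambda^{3N}\bar\epsilon^{\,c}$. The empty forcing gives the first assertion.

For the second, $p_a^t$ was used for a draw at one of the last $\Lambda$ ticks of $a$. So $E[p_a^t(\Sigma_a\setminus S_a^N)]$ is at most the expected number of draws outside $S_a^N$ at those ticks. That is at most $\Lambda P[B_N(t)]$. □

### 3.3 Every Unoverwhelmed Outcome Occurs

Say that $\Gamma$ has *no ties* if each $\Gamma_a$ is one-to-one. Write $\Delta(X)$ for the set of distributions on $X$, and $\|\cdot\|$ for the Euclidean norm. In the next theorem the players share the clock $t_{a,k}=k$ and have a common step and floor.

**Theorem 2** *Let $\Gamma$ have no ties, and suppose $S=O^\infty(\Sigma)$ is not a singleton. Fix $\kappa,\eta>0$, a distribution $\mu\in\Delta(S)$ and mixed strategies $q_a\in\Delta(S_a)$. There are a $\Lambda$ and a $\Lambda$-bounded schedule such that, for all sufficiently small $\epsilon$, all $\alpha\le\kappa\epsilon$ and all initial vectors, almost surely:*

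*i) every limit point of the empirical distribution of $s(t)$ is within $\eta$ of $\mu$;*

*ii) the set of times at which $\|p^t-q\|>\eta$ has upper density at most $\eta$.*

Here $\kappa$ is arbitrary, so the FS automata are included. The bound $\Lambda$ does not depend on $\epsilon$ or $\alpha$.

The idea is as follows. Among unoverwhelmed strategies, the ranges of possible payoffs have a common interior point. As long as every strategy in $S$ has been played recently, lags can put the mean reward of each strategy on either side of that point, and so steer the automata towards $q$. The schedule loses this power when some strategy becomes rare, as it does near a strict equilibrium. For large $\Lambda$, however, chance restores it exponentially faster than chance takes it away. The proof is in Appendix A.

To combine the two theorems, fix a rule $\alpha=\alpha(\epsilon)\le\kappa\epsilon$. A *long-run distribution* of a system of automata is a limit point of $T^{-1}\int_0^TP[s(t)=\cdot\,]\,dt$ as $T\to\infty$. For each fixed $\Lambda$, take all limits of long-run distributions as $\bar\epsilon\to0$. Call $\mu$ *attainable* if it lies in the closure of the union of these sets over $\Lambda$.

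**Corollary 1** *If $\Gamma$ has no ties and $O_\kappa^\infty(\Sigma)=O^\infty(\Sigma)$, then the set of attainable distributions is exactly $\Delta(O^\infty(\Sigma))$. If $\alpha(\epsilon)/\epsilon\to0$, this holds for every game without ties.*

Proof: Theorem 1 gives one inclusion. It also gives equality when $O^\infty(\Sigma)$ is a singleton. Otherwise Theorem 2 gives the reverse inclusion. The last statement follows from (4). □

In particular, these automata learn the same pure outcome under all bounded schedules if and only if $O^\infty(\Sigma)$ is a singleton. Strictly dominant strategies are not enough. In the prisoner's dilemma no strategy is overwhelmed, so any of the four profiles can be played almost all of the time.

## 4 Long Lags and Low Floors

Theorem 1 allows $\Lambda$ to be a small power of $1/\epsilon$. Once $\Lambda$ is large compared with $1/\epsilon$, every round of elimination after the first can be lost.

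**Theorem 3** *Let $\Gamma$ have no ties, let every player have at least two strategies, and let $q_a\in\Delta(O_a(\Sigma))$. With a common clock, step and floor, and $\alpha\le\epsilon$, there is for each $\Lambda\ge2$ a $\Lambda$-bounded schedule such that, from any initial vectors,*

$$\limsup_{T\to\infty}\frac1T\int_0^TE\|p^t-q\|^2\,dt\le C'\big(e^{-\epsilon(\Lambda-1)}+\epsilon+\alpha/\epsilon\big).$$

*The constant $C'$ depends only on $\Gamma$.*

The proof is at the end of Appendix A.

Next, $O_\kappa$ cannot be replaced by $O$ in Theorem 1, even when the clocks are periodic and there are no delays.

**Theorem 4** *For every $\kappa>0$ there are a two-player game and a constant $d_0>0$ with the following property. Let $1/\beta$ be a large integer, and put $\epsilon_1=\beta^5$, $\epsilon_2=\beta$ and $\alpha_a=\kappa\epsilon_a$. Let $\Lambda=1$, and let player $a$ average uniformly over slots of length $1/\alpha_a$. Then, for suitable initial vectors, every long-run distribution gives probability at least $d_0$ to overwhelmed strategies of player 1.*

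For $\kappa=2$ these automata satisfy the hypotheses of Theorem 6 of FS, since $\alpha_{\max}^6<\alpha_{\min}$. That theorem would make the probability tend to zero. Its proof relies on a monotonicity property to replace the payoffs of all third strategies by their minimum. In our example a third strategy pays well just after the overwhelming strategy has been tried, and this pushes the overwhelming strategy back towards the floor. The proof is in Appendix B.

## 5 Discussion

The closest earlier work is FS, from which we take the automata, the operator $O$ and the plan of eliminating round by round. Friedman and Shenker (1997) extend the upper bound $O^\infty(\Sigma)$ to a class of "reasonable" learners, give Stackelberg lower bounds, and leave the exact solution concept open.[2] Greenwald, Friedman and Shenker (2001) examine asynchronous play by simulation. Conjeaud, Abel and Kalogeratos (2026) do so for Q-learners on exogenous Poisson clocks.

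[2] The description of that manuscript is from memory. As we recall, it already uses automata whose floor is much larger than their step, and we claim no novelty for that device.

For synchronous play, convergence to the serially undominated set is known for broad classes of learners, from Milgrom and Roberts (1991) to Nisan and Zerah (2026). Nisan, Schapira and Zohar (2008) study adversarial delays for best-reply dynamics. Their players can compute best replies, and so never abandon a dominant strategy. Corollary 1 shows how much more the timing can do to players who must learn from payoffs.

The set $O^\infty(\Sigma)$ also has an epistemic characterization. Halpern and Pass (2013) obtain it, as iterated minimax domination, for players who believe that a deviation may change what others do. The same comparison of best and worst cases underlies the obvious dominance of Li (2017). Our forcings resemble Halpern and Pass's requirement that opponents remain rational after a deviation. Our lags make their best-case and worst-case conjectures occur in actual play.

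Several of our tools are standard. Comparing log-probabilities is the usual elimination argument for replicator dynamics (Samuelson and Zhang (1992)), and the martingale bound in Claim 1 is of the type in Freedman (1975). Appendix A uses relative entropy as a Lyapunov function, drift estimates as in Hajek (1982), and a comparison of entry and exit times as in Ellison (2000). The gap between $\phi_\kappa(r)$ and $r$ is the second-order loss of linear updates, which is discussed for bandits by Zimmert and Marinov (2024).

Our characterization has limits. The converse uses lags that depend on the play, and we do not claim that fixed periodic clocks attain all of $O^\infty(\Sigma)$. We have not found the exact attainable set for games with ties, or when $O_\kappa^\infty(\Sigma)\ne O^\infty(\Sigma)$. Nor have we located the power of $1/\epsilon$ at which lags begin to defeat the later rounds of elimination.

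## A Proofs of Theorems 2 and 3

We define the schedule and compute the drift of the relative entropy. We then show that returning to a neighborhood of $q$ is much faster than leaving it.

**The schedule.** Write $v_a=v_a(S)$. If some $S_{-a}$ were a singleton, then $S_a=O_a(S)$ would consist of the unique best reply, and $S$ would be a singleton. So $|S_{-a}|\ge2$ for every $a$. Since there are no ties, it follows that $\overline\Gamma_a(i,S)>v_a$ for all $i\in S_a$. Choose $\lambda>0$ with

$$\overline\Gamma_a(i,S)\ge v_a+4\lambda\qquad\text{for all }a\text{ and all }i\in S_a.$$

After a small perturbation, and a reduction of $\eta$, we may assume that $q_a$ has support $S_a$. Put $q(s)=\prod_aq_a(s_a)$. Choose positive integers $w(s)$, $s\in\Sigma$, such that the distribution proportional to $w(s)q(s)$ is within $\eta/2$ of $\mu$.

All players update together, so play proceeds in *rounds* $\nu=0,1,\dots$. A round with profile $s^\nu$ lasts $w(s^\nu)$ slots. Let $M$ be an integer, to be chosen later. A round is *stocked* if every player $b$ has used every strategy in $S_b$ during the preceding $M$ rounds. Put $\Lambda=(M+1)\max w$. In a stocked round, lags can confront $a$ with any $y\in S_{-a}$.

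In an unstocked round there are no lags. In a stocked round, a player $a$ who uses $i\notin S_a$ receives $\underline\Gamma_a(i,S)$. If she uses $i\in S_a$, a coin decides between $\overline\Gamma_a(i,S)$ and $\underline\Gamma_a(i,S)$, so that her mean reward is

$$v_a+2\lambda+\lambda\big(q_a(i)-1\{s_a^{\nu-1}=i\}\big).$$

This mean lies in $[v_a+\lambda,v_a+3\lambda]$, so such a coin exists. The high reward is at least $4\lambda$ and has probability at least $\lambda$.

**The drift.** Let $\mathcal F_\nu$ be the history before the draws of round $\nu$, and let $p^\nu$ be the vectors used for those draws. Define

$$V(p)=\sum_a\sum_{i\in S_a}q_a(i)\log\frac{q_a(i)}{p_a(i)},\qquad V_\nu=V(p^\nu),\qquad p_{\min}=\min_{a,\ i\in S_a}p_a(i).$$

By Pinsker's inequality, $V(p)\ge\frac12\|p-q\|^2$. Also $V(p)\to0$ as $p\to q$, and $p_{\min}$ is bounded away from zero on each set $\{V\le U\}$. Since $\alpha\le\kappa\epsilon$, small $\epsilon$ implies small $\alpha$, and we take $\alpha\le1/2$.

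**Claim 3** *There is a constant $C_0$, depending only on $n$ and $m$, such that*

$$E[V_{\nu+1}-V_\nu\mid\mathcal F_\nu]\le-\alpha\Big[\lambda\|p^\nu-q\|^2+\xi_\nu-C_0\big(1\{\nu\text{ unstocked}\}+\epsilon+\alpha/p^\nu_{\min}\big)\Big],$$

*where $|\xi_\nu|\le C_0$, and $|E[\xi_\nu\mid\mathcal F_{\nu-1}]|\le C_0\alpha$ for $\nu\geq1$.*

Proof: Let $\rho_a(i)$ be the conditional mean reward of $a$ if she draws $i$. Use the first inequality in (2), together with $\log(1-y)\ge-y-y^2$ for $0\le y\le1/2$ and $\log(1+y)\ge y-y^2/2$ for $y\geq0$. The expected change in $\log p_a(i)$ is then at least

$$\alpha\Big[\rho_a(i)-\sum_jp_a(j)\rho_a(j)-\alpha-m\epsilon-\frac{\alpha}{2p_a(i)}\Big].$$

Up to the stated errors, the expected change in $V$ is thus at most $-\alpha$ times

$$\sum_a\sum_{i\in\Sigma_a}\big(q_a(i)-p_a^\nu(i)\big)\big(\rho_a(i)-v_a-2\lambda\big).$$

In a stocked round, each $i\notin S_a$ contributes at least $2\lambda p_a^\nu(i)\ge\lambda p_a^\nu(i)^2$. So the sum is at least $\lambda\|p^\nu-q\|^2+\xi_\nu$, where $\xi_0=0$ and

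$$\xi_\nu=\lambda\sum_a\sum_{i\in S_a}\big(q_a(i)-p_a^\nu(i)\big)\big(p_a^\nu(i)-1\{s_a^{\nu-1}=i\}\big).$$

In an unstocked round the discrepancy is bounded by a constant. Finally, replacing $p^\nu$ by $p^{\nu-1}$ changes $\xi_\nu$ by $O(\alpha)$ and makes its mean given $\mathcal F_{\nu-1}$ zero. ◇

**Claim 4** *For $0<u<U$ there are an integer $B$ and constants $g,\theta,C_1>0$, none depending on $M$, such that the following holds for $M\ge B$ and small $\epsilon$. If $V_\nu\le U$, then $|V_{\nu+k}-V_\nu|\le C_1\alpha$ for $k\le B$. If $u\le V_\nu\le U$, then*

$$E[V_{\nu+B}-V_\nu\mid\mathcal F_\nu]\le-\alpha Bg/2,\qquad E\big[e^{\theta(V_{\nu+B}-V_\nu)/\alpha}\mid\mathcal F_\nu\big]\le1.$$

Proof: Choose $\pi,g>0$ such that $p_{\min}\ge\pi$ on $\{V\le U\}$ and $\lambda\|p-q\|^2\ge g$ on $\{V\ge u\}$. Choose $M_0$ with $C_0nm(1-\pi/2)^{M_0}\le g/8$. Then choose $B>M_0$ with $C_0(M_0+1)\le gB/8$.

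In $B$ rounds each probability moves by at most $B\alpha$. For small $\epsilon$ we therefore have $p_{\min}\ge\pi/2$ throughout, and we may take $C_1=2nB/\pi$.

Given $\mathcal F_\nu$, each of these rounds after the first $M_0$ is unstocked with probability at most $nm(1-\pi/2)^{M_0}$. Summing Claim 3 bounds the expected change in $V$ by

$$-\alpha\big[Bg-C_0-C_0M_0-Bg/8-o(1)\big]\le-\alpha Bg/2.$$

For $\theta\le1/C_1$, the exponential moment is at most $1-\theta Bg/2+\theta^2C_1^2$. This is at most 1 for small $\theta$. ◇

The next two claims hold conditionally on any history, and hence also from stopping times.

**Claim 5** *For $u>0$ there is a $c_0>0$, not depending on $M$, such that the following holds for large $M$ and small $\epsilon$. Starting from $V\le u$, the probability that $V$ exceeds $4u$ within $T$ rounds is at most $Te^{-c_0/\alpha}$.*

Proof: Apply Claim 4 with $U=3u$, take $C_1\alpha<u$, and sample $V$ every $B$ rounds. For $V$ to exceed $4u$, the sampled sequence must pass from a value in $[u,2u]$ to a value above $3u$ without falling below $u$. There are at most $T$ possible starting times for this passage.

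Until the sequence leaves $[u,3u]$, the sampled $e^{\theta V/\alpha}$ is a supermartingale. So each passage has probability at most $e^{-\theta u/\alpha}$. Take $c_0=\theta u$. ◇

**Claim 6** *For $u,c_1>0$ there is a $C_2$ such that the following holds for large $M$ and small $\epsilon$. After any history, $V$ reaches $[0,u]$ within $C_2/\alpha$ rounds with probability at least $e^{-c_1/\alpha}$.*

Proof: Fix a list of $m$ profiles in $S$ in which every strategy in every $S_a$ appears. Call playing this list a *sweep*. Let $0<\beta\le1/(4m)$ and $K=\lceil\beta/\alpha\rceil$. Consider the event that the next rounds form sweeps $0,1,\dots,K$, and that all coins tossed in them give the high reward. If $M\ge m$, every round after sweep 0 is then stocked.

For small $\epsilon$ we have $(1-\alpha)^{m(K+1)}\ge1/2$ and $1-m\epsilon\ge1/2$. By (1), from the end of sweep $k$ to the end of sweep $K$ we then have $p_{\min}\ge\lambda k\alpha$. So sweeps 0 and 1 each have conditional probability at least $(\lambda\epsilon)^{nm}$, and sweep $k+1$ has conditional probability at least $(\lambda^2k\alpha)^{nm}$.

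Using $K!\ge(K/e)^K$ and $\epsilon\ge\alpha/\kappa$, the event has probability at least

$$\Big[(\lambda\epsilon)^2(\lambda^2\beta/e)^K\Big]^{nm}\ge\exp\Big(-\frac{nm\beta\log(e/(\lambda^2\beta))+o(1)}{\alpha}\Big).$$

Fix $\beta$ so small that $nm\beta\log(e/(\lambda^2\beta))<c_1/2$ and $U_0=n\log(1/(\lambda\beta))>u$. After the sweeps, $V\le U_0$.

Now apply Claim 4 with $U=4U_0$. Stop the sampled sequence when it is first outside $[u,U]$. It is a nonnegative supermartingale, so it exits above $U$ with probability at most $1/4$. By the drift bound, the expected number of rounds until it exits is at most $2U_0/(g\alpha)$. With probability at least $1/2$, it therefore exits below $u$ within $8U_0/(g\alpha)$ rounds. Combining the two stages proves the claim. ◇

**Proof of Theorem 2.** Fix a small $u$. Take $c_0$ from Claim 5, and then apply Claim 6 with $c_1=c_0/3$. Choose $M$ large enough for both. This order of choices is possible because $c_0$ does not depend on $M$.

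Let $T=\lceil e^{2c_0/(3\alpha)}\rceil$. By repeated use of Claim 6, after any history $V$ reaches $[0,u]$ within $T$ rounds with probability $1-o(1)$. By Claim 5, it then stays at most $4u$ for another $T$ rounds with probability $1-o(1)$. Thus, for small $\epsilon$,

$$P[V_{\nu+T}>4u\mid\mathcal F_\nu]\le u\qquad\text{for all }\nu.$$

Apply the strong law for bounded martingale differences to each residue class modulo $T$. Almost surely, the rounds with $V_\nu>4u$ have upper density at most $u$. In all other rounds $\|p^\nu-q\|\le\sqrt{8u}$.

By the same law, the averages of $1\{s^\nu=s\}-\prod_ap_a^\nu(s_a)$ tend to zero. So every limit point of the frequency of $s$ among rounds is $q(s)+O(\sqrt u)$.

A round with profile $s$ lasts $w(s)$ units of time, and $w$ was fixed before $u$. Both assertions follow when $u$ is small enough. □

**Proof of Theorem 3.** Use the same schedule with $S=O(\Sigma)$, $w\equiv1$ and $M=\Lambda-1$, but with two changes. Compute $v_a$, $\underline\Gamma_a$ and $\overline\Gamma_a$ against $\Sigma$, and call a round stocked only if every strategy in every $\Sigma_b$ has appeared in the preceding $M$ rounds.

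A suitable $\lambda$ exists as before, and the proof of Claim 3 is unchanged, with $0\log0=0$. Because of the floor, a round $\nu\ge M$ is unstocked with probability at most $nme^{-\epsilon M}$. Also $p_{\min}\ge\epsilon$, so $V$ is bounded and its average expected increment tends to zero. Taking expectations in Claim 3 and averaging over $\nu$ gives the result. □

## B Proof of Theorem 4

An update depends on $\alpha$ and $r$ only through $\alpha r$. The case $\kappa>1/2$ therefore reduces to the case $\kappa=1/2$ on dividing the payoffs by $2\kappa$. Assume $\kappa\le1/2$, and put $Q=\lceil32/\kappa\rceil$ and $R=\lceil2048Q/\kappa\rceil$.

Player 2 has two strategies, *on* and *off*. Player 1 has the following:

- *safe*, which pays $1/2$;
- *risky*, which pays 1 against on and 0 against off;
- a set $D$ of $R$ strategies, each paying $1/2-1/R$;
- a set $D_0$ of $Q$ strategies, each paying 0.

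Player 2 receives 1 for on against safe, 1 for off against $D_0$, and 0 otherwise. Safe overwhelms every strategy in $D$.

Start the strategies in $D_0$ at the floor, where they remain. Start on at the floor as well. Write $\epsilon,\alpha,p$ for the floor, step and vector of player 1.

At the start of a period of player 1, let $x=p(\text{safe})/\epsilon\ge1$, and let $y$ be player 2's probability of on. Let $z=1$ if the latest strategy played from $\{\text{safe}\}\cup D_0$ was safe, and $z=0$ otherwise. Player 2's vector does not move while player 1 uses risky or $D$. So player 1's conditional mean reward is

$$\bar r=\tfrac12p(\text{safe})+y\,p(\text{risky})+(\tfrac12-\tfrac1R)p(D).$$

Fix $\beta$ and a long-run distribution. Let $\langle X\rangle$ be the limit of $K^{-1}\sum_{k<K}E[X_k]$ over the periods of player 1. We take it along a subsequence that yields this distribution and on which all the averages below converge. The increments of a bounded quantity then have average zero. Put $d=\langle p(D)\rangle$. The terms $o(1)$ refer to $\beta\to0$ and are uniform in the subsequence.

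**Claim 7** $\langle|y-z|\rangle=o(1)$.

Proof: In a period of safe or $D_0$, only one strategy of player 2 is rewarded. Once she has played it $\lceil\log(1/\beta)/(\kappa\beta)\rceil$ times, its probability is $1-\beta$. She makes $\beta^{-4}$ draws in the period, and each selects it with probability at least $\beta$. By Chernoff's bound, the period ends with $|y-z|=\beta$ except with conditional probability at most $\exp(-\beta^{-3}/8)$.

The expected wait until the next such period is at most $1/\epsilon$ periods. Hence $\langle|y-z|\rangle\le\beta+\beta^{-5}\exp(-\beta^{-3}/8)$. ◇

**Claim 8** $\langle\bar r\rangle\ge\frac12-\frac2R-o(1)$ *and* $\langle\bar r\rangle\ge\frac34\langle z\rangle-o(1)$.

Proof: Let $A$ be $D$ or $\{\text{risky}\}$, and let $\rho_A$ be the conditional mean reward of its members. Sum (1) over $A$ and take logarithms as in (2). Since $\alpha/p(A)\le\kappa/|A|$, the expected change in $\log p(A)$ is at least

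$$\alpha\Big[\Big(1-\frac\kappa{2|A|}\Big)\rho_A-\bar r-O(\epsilon)\Big].$$

Now average, using Claim 7 in the case of risky. ◇

**Claim 9** $\langle\bar r\rangle+\frac\kappa{32}\langle1/x\rangle\le\frac12+d+o(1)$.

Proof: Put $\sigma=Q/\kappa\ge2$ and $F=\log x+zx^{-\sigma}/\sigma$. We bound the contribution of each kind of draw to the conditional mean of $\Delta F/\alpha$.

Suppose risky or a strategy in $D$ is drawn, with reward $r$. Then $z$ is unchanged, and $\log x$ changes by $\log(1-\alpha r)+\chi$, where $\chi$ is the correction due to the floor. We have $0\le\chi\le-\log(1-\alpha r)$, and $\chi=0$ unless $x<1/(1-\alpha)$. As a function of $\log x\ge0$, $F$ has derivative $1-zx^{-\sigma}$ and a bounded second derivative. Thus

$$\Delta F\le-\alpha r(1-zx^{-\sigma})+\alpha r(1-z)+O(\alpha^2).$$

These draws therefore contribute at most

$$-\big(\bar r-\tfrac12p(\text{safe})\big)+zx^{-\sigma}+|y-z|+p(D)+O(\epsilon).$$

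A draw from $D_0$ has probability $Q\epsilon=\sigma\alpha$. It leaves $x$ unchanged and sets $z=0$. It contributes $-zx^{-\sigma}$.

A draw of safe has probability $\alpha x/\kappa$. It sets $z=1$ and moves $x$ to a point of $[x,(1+\zeta)x]$, where $\zeta=\kappa(1-p(\text{safe}))/(2x)\le1$. So $\Delta F\le\zeta-\zeta^2/4+x^{-\sigma}/\sigma$. Since $Q\geq32/\kappa$ and $\sigma\ge2$, the contribution is at most

$$\frac{1-p(\text{safe})}2-\frac{\kappa(1-\epsilon x)^2}{16x}+\frac{x^{1-\sigma}}Q\ \le\ \frac{1-p(\text{safe})}2-\frac\kappa{32x}+O(\epsilon).$$

The three contributions total at most $\frac12-\bar r-\frac\kappa{32x}+|y-z|+p(D)+O(\epsilon)$. Average this and use Claim 7. ◇

Suppose now that $d\le1/16$. Claims 8 and 9 give $\frac34\langle z\rangle\le\frac9{16}+o(1)$, so $\langle1-z\rangle\ge\frac14-o(1)$.

The conditional mean increment of $z$ is $\epsilon[(1-z)x-Qz]$, so $\langle(1-z)x\rangle\le Q$. By the Cauchy–Schwarz inequality,

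$$\langle1/x\rangle\ge\frac{\langle1-z\rangle^2}Q\ge\frac1{16Q}-o(1).$$

Claim 9 and the first part of Claim 8 now give

$$d\ge\frac\kappa{512Q}-\frac2R-o(1)\ge\frac\kappa{1024Q}-o(1).$$

The theorem therefore holds with $d_0=\kappa/(2048Q)$, which is less than $1/16$. □
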